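\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NONE}{\textit{NONE}}

\begin{document}
\title{The Optimal Number of Comparisons for\\ Discovering Hierarchical Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many ``two-out-of-three'' queries are needed to discover a hierarchy of features. For $N$ examples and $M$ features forming a $D$-ary leafy tree, Zou, Chaudhuri and Kalai gave an algorithm that uses $O(N+MD^2\log(M/\delta))$ queries and fails with probability at most $\delta$. We give a deterministic algorithm that uses at most $N+MD/4+4M$ queries, and a randomized algorithm that never fails and uses at most $N+MD/5+O(MD^{9/10})$ queries in expectation. Neither needs to know $M$ or $D$. A matching lower bound shows that, when $N\ge M$ and both $D$ and $M/D$ tend to infinity, the optimal expected number of queries at failure probability $\delta$ is $(1-\delta+o(1))(N+MD/5)$.
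\end{abstract}

\section{Introduction}

One way to learn the features of a data set is to show a person three examples and ask for a feature that exactly two of them have. Once a feature has been named, it is labeled on all the data, and the labels guide the choice of the next triple. Zou, Chaudhuri and Kalai \cite{ZCK} introduced this model and studied it for features that form a hierarchy, such as \emph{animal}, \emph{bird} and \emph{owl}. This paper asks for the smallest number of comparisons that uncovers the whole hierarchy.

In a proper binary tree every query can be made to reveal a new feature, so $M$ queries find $M$ features \cite[Proposition 4.1]{ZCK}. In wider trees many triples have no answer. The general result of \cite[Proposition 4.3]{ZCK} concerns trees on $N$ examples in which a node has at most $D$ features, and any number of examples, as children. Their Adaptive Hybrid algorithm finds all features with probability $1-\delta$ in $O(N+MD^2\log(M/\delta))$ queries. Their lower bounds apply only to non-adaptive algorithms.

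We show that the answer is asymptotically
\[
N+\frac{MD}{5}.
\]
We begin with a simple deterministic algorithm that uses at most $N+MD/4+4M$ queries (Proposition~\ref{prop:det}). It removes a factor $D\log(M/\delta)$ from the second term of the earlier bound. We then give a randomized algorithm that is always correct and uses at most $N+MD/5+O(MD^{9/10})$ queries in expectation (Proposition~\ref{prop:rand}). Finally, we prove that no adaptive algorithm with vanishing failure probability can improve either the coefficient of $N$ or the constant $1/5$, even if it is told $M$ and $D$ (Proposition~\ref{prop:lower}).

Where does $1/5$ come from? A tree can have about $M/D$ nodes with $D$ children each. To be sure that no two siblings share an undiscovered feature, an algorithm must show every pair of siblings together. A triple contains three pairs, which suggests $D^2/6$ queries per node. However, a query cannot reveal a feature shared by \emph{all three} of its examples. To rule that out, one of its pairs must be shown again with a different third example. Thus two queries cover five pairs rather than six, and a node costs $D^2/5$ queries.

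The harder task is to reach this rate without knowing in advance which features are siblings. Our algorithm places the candidates at random in a finite affine plane and tests the lines, one parallel class at a time, merging candidates as common features appear. Each merger makes some earlier queries redundant. We show that the newly discovered features pay for this waste.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hier} states the main theorem and presents the two algorithms and the lower bound. Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

\section{Related work}\label{sec:related}

Comparisons have been used to elicit nameable attributes \cite{PH} and to learn similarity kernels adaptively \cite{TLBSK}. The model studied here is that of \cite{ZCK}. So is the plan of first dealing with identical examples by pair queries and then sampling triples of representatives. We know of no later paper that improves their bound for general feature trees.

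The closest work in another model is on reconstructing an evolutionary tree from experiments that return only the topology of three leaves \cite{KLW,BFPO,EK}. Brodal, Fagerberg, Pedersen and \"Ostlin \cite{BFPO} showed that the deterministic complexity for $n$ leaves and degree $d$ is $\Theta(nd\log_d n)$. A two-out-of-three query reveals this topology. Running their algorithm after removing duplicate examples therefore gives $O(N+MD\log_D M)$ queries for $M\ge D$, the best bound we can derive directly from the literature. Our algorithms use the labels to avoid the logarithm. The device of testing a new item against two siblings per query, used in our deterministic algorithm, comes from this line of work. For a flat partition of $n$ items into $k$ clusters, pair queries have adaptive complexity $\Theta(nk)$; see \cite{MS,BMS}.

We also draw on design theory. Doyen \cite{Doyen} constructed Steiner triple systems without nontrivial subsystems, and Bl\'azsik and Nagy \cite{BN} studied sparser ``spreading'' systems. In those problems a block is allowed to be a closed set, whereas we must exclude this. Our construction starts from a cyclic decomposition of $K_{11}$ into copies of $K_4$ minus an edge. Such decompositions are classical \cite{BS}, as are inflation by Latin squares and the use of affine planes to cover pairs. We prove the properties of the construction that we need.

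\section{Preliminaries and Definitions}\label{sec:prelim}

Let $X$ be a set of $N$ examples. We identify a feature with the set of examples that have it. Throughout, $M\ge1$, $D\ge2$ and $\Delta=D+1$, and all implied constants are absolute.

\begin{definition}
A \textbf{$D$-ary leafy feature tree} is a family of $M$ distinct nonempty proper subsets of $X$, called features, any two of which are nested or disjoint, with the following property. In the inclusion tree whose root is $X$, whose other internal nodes are the features and whose leaves are the examples, every node has at most $D$ features as children.
\end{definition}

This is the definition of \cite{ZCK}, with its conditions applied to the root as well as to the features. A feature may consist of a single example.

\begin{definition}
A feature \textbf{distinguishes} $(x,y,z)$ if it contains exactly two of the three entries, counted with multiplicity. The \textbf{2/3 query} $Q(x,y,z)$ returns a distinguishing feature, or \NONE{} if there is none.
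\end{definition}

As in \cite{ZCK}, entries may repeat, so $Q(x,x,y)$ asks for a feature that contains $x$ but not $y$. Also as in \cite{ZCK}, a returned feature is labeled on all of $X$, and labeling is not counted. An algorithm \emph{finds} a feature if some query returns it.

The tree is fixed in advance. When several features distinguish a query, the \emph{crowd} chooses among them. In our upper bounds this choice may depend arbitrarily on the tree and on the past, including the algorithm's past random choices. Our lower bound uses only the \emph{specifist} of \cite{ZCK}, who returns the smallest distinguishing feature.

\begin{definition}
The root and the features that an algorithm has recorded are the \textbf{known nodes}. The other features are \textbf{hidden}. The \textbf{cell} of a known node $u$ is the set of examples whose smallest known node is $u$. The \textbf{parts} of $u$ are the maximal known features strictly inside $u$, together with the cell of $u$ if it is nonempty.
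\end{definition}

The parts of $u$ partition $u$. To query three parts means to query one example from each.

\section{Hierarchical Feature Models}\label{sec:hier}

Consider the algorithms that find all features with probability at least $1-\delta$, for every crowd and every $D$-ary leafy feature tree with $N$ examples and $M$ features. Let $R_\delta(N,M,D)$ be the least worst-case expected number of queries of such an algorithm.

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that, for $D\ge4$, $N\ge M\ge C_0D$ and $0\le\delta<1$,
\[
\left|\frac{R_\delta(N,M,D)}{N+MD/5}-(1-\delta)\right|=O\Bigl(D^{-1/10}+\sqrt{D/M}\Bigr).
\]
\end{theorem}

For the upper bound, run the algorithm of Proposition~\ref{prop:rand} with probability $1-\delta$ and do nothing otherwise. The lower bound is Proposition~\ref{prop:lower}.

\subsection{Skeletons}

Both algorithms start with the same step, which accounts for all of the dependence on $N$. Its proof is in Appendix~\ref{app:leaf}.

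\begin{lemma}[Leaf Phase]\label{lem:leaf}
There is a deterministic procedure, using at most $N+3M$ queries and no knowledge of $M$ or $D$, after which the parent of every example is known.
\end{lemma}

Suppose this has been done. Let $f$ be hidden, and let $u$ be the smallest known node containing $f$. Each example in $f$ lies in a known feature strictly inside $f$, so $f$ avoids the cell of $u$. Hence $f$ is a union of at least two parts of $u$, and not of all of them.

For a known node $u$ with $k_u\ge2$ parts, the \emph{skeleton} of $u$ is the inclusion tree whose root is $u$, whose leaves are the parts of $u$, and whose other nodes are the hidden features with smallest known ancestor $u$. Let $e_u$ be its number of edges. We use four facts.
\begin{enumerate}
\item[(S1)] Every internal node of a skeleton has between $2$ and $\Delta$ children. These are its feature children in the true tree and, for the root, possibly its cell.
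\item[(S2)] A query on three distinct parts of $u$ is distinguished precisely by the hidden features of the skeleton of $u$ that contain exactly two of them.
\item[(S3)] Recording a hidden feature cuts its skeleton into two skeletons, which partition its edges. No other skeleton changes.
\item[(S4)] $\sum_u(e_u-1)\le M$. Hence there are at most $M$ skeletons, and $\sum_uk_u\le2M$.
\end{enumerate}
The first three follow from the definitions. For (S4), every feature is a non-root node of exactly one skeleton, and a skeleton has at most one other non-root node, its cell.

Call a set $R$ of at least two parts of $u$ a \emph{star} if every feature containing two members of $R$ contains all of them. Any two parts form a star. The members of a star lie in different children of their lowest common ancestor, so a star has at most $\Delta$ members.

\subsection{A deterministic algorithm}

Algorithm~\ref{alg:grow} keeps one star for each skeleton and never lets a star shrink.

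\begin{algorithm}[ht]
\caption{Star Growing}\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE The root and the parts of a skeleton.
\ENSURE All hidden features of the skeleton.
\STATE Give the root a star consisting of any two of its parts.
\WHILE{some node $u$ has a star $R$ and a part $x\notin R$}
\STATE Cover $R$ by $\lceil|R|/2\rceil$ pairs. Query $(x,a,b)$ for each pair $\{a,b\}$, stopping if a feature $f$ is returned.
\STATE If all answers are \NONE, add $x$ to $R$.
\STATE If $f$ contains all members of $R$, record $f$, hand $R$ to $f$, and give $u$ a new star of two parts.
\STATE If $f$ contains exactly one member of $R$, record $f$, replace that member by $f$, and give $f$ a new star of two parts.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Star Growing, Upper Bound]\label{prop:det}
The leaf phase, followed by Star Growing on every skeleton, finds all features with at most $N+MD/4+4M$ queries. On a single skeleton with $k$ parts, Star Growing uses at most $(k-1)^2$ queries.
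\end{proposition}

\begin{proof}
We first check that stars remain stars. In Step 4, a feature containing $x$ and a member $a$ of $R$ contains the partner of $a$. A feature containing two members of $R$ contains all of $R$, and hence $x$. So $R\cup\{x\}$ is a star. A returned feature contains a member of $R$, so one of Steps 5 and 6 applies. After Step 6, a feature containing two members of the new set contains all of the old one. It meets $f$ without lying inside $f$, so it contains $f$. When the algorithm stops, the parts of each node form a star, so nothing is hidden.

At the end, each internal node $v$ of the original skeleton owns one star, which has grown from size $2$ to the number $\deg v$ of children of $v$. The iterations that enlarged this star cost
\[
\sum_{r=2}^{\deg v-1}\lceil r/2\rceil=\lfloor(\deg v)^2/4\rfloor-1
\]
queries. Every other iteration finds a feature and costs at most $\lceil\Delta/2\rceil\le(D+2)/2$, which we charge to that feature.

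Let $d_v$ be the number of feature children of $v$. A hidden node has $\deg v=d_v\in[2,D]$. Its total charge is at most $d_v^2/4+D/2\le d_v(D+2)/4$, because $(d_v-2)(d_v-D)\le0$. The root of a skeleton is charged at most $(d_v+1)^2/4-1\le d_v(D+2)/4$. Since $\sum_vd_v=M$, the total including the leaf phase is at most $N+3M+M(D+2)/4$.

Finally, a skeleton with $k$ parts and $b$ hidden features takes $\sum_v(\deg v-2)+b=k-2$ iterations, each with at most $k/2$ queries.
\end{proof}

\subsection{An asymptotically optimal algorithm}

A query of Star Growing covers only two new pairs of parts. Algorithm~\ref{alg:main} raises this rate to $5/2$. It first uses random triples to break up large skeletons. It then exposes the large remaining features by finding the ancestors of a few random parts. The rest are found by the Plane Sweep procedure, Algorithm~\ref{alg:sweep} in Appendix~\ref{app:sweep}.

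\begin{algorithm}[ht]
\caption{Split and Sweep}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Examples $X$.
\ENSURE All features and their labels.
\STATE Run the leaf phase.
\STATE While some unretired known node $u$ has $k\ge3$ parts, perform a \emph{trial}: query up to $\lceil k^{9/10}\rceil$ independent uniformly random triples of distinct parts of $u$. Stop at the first feature returned and record it. If none is returned, retire $u$.
\STATE \emph{Finish} each skeleton left by Step 2 that has $k\ge3$ parts, as follows. Form a set $Z$ by taking each part independently with probability $k^{-1/4}$ and adding one arbitrary part. Record exactly those hidden features that contain a member of $Z$ (Lemma~\ref{lem:chain}). Run Plane Sweep on each resulting skeleton.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Split and Sweep, Upper Bound]\label{prop:rand}
On every $D$-ary leafy feature tree and for every crowd, Split and Sweep always finds all features. Its expected number of queries is at most $N+MD/5+O(MD^{9/10})$.
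\end{proposition}

We give a skeleton with $e$ edges a budget of $\Delta(e-2)/5$ queries. By (S3), each discovery lowers the total budget by $2\Delta/5$. The next two lemmas show that this pays for a discovery in a large skeleton, and that the remaining budget pays for finishing a small one.

\begin{lemma}[Splitting]\label{lem:split}
Let $\kappa=6\Delta+8$. In a skeleton with $k\ge\kappa$ parts, a uniformly random triple of distinct parts returns a feature with probability at least $\pi=5/(2\Delta+2)$.
\end{lemma}

\begin{lemma}[Finishing]\label{lem:finish}
Finishing a skeleton with $k\ge3$ parts and $e$ edges finds all its hidden features. It always uses $O(k^2)$ queries, and in expectation it uses at most $\Delta(e-2)/5+O(k^{9/5}+k\sqrt D)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sweep}.

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
Correctness follows from Lemmas~\ref{lem:leaf} and~\ref{lem:finish}. Let $F$ be the number of features found in Step 2. Each trial finds a feature or retires a skeleton, so there are at most $2M$ trials. Trials with $k<\kappa$ cost $O(MD^{9/10})$ in total. In the other trials, each query finds a feature with conditional probability at least $\pi$. The expected number of these queries is therefore at most $\E F/\pi\le2\Delta\,\E F/5+M$.

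By (S3) and (S4), the skeletons left by Step 2 satisfy
\begin{equation}\label{eq:budget}
\sum_u(e_u-2)\le M-2F.
\end{equation}
Hence the expected cost of Step 3 is at most
\[
\frac{\Delta}{5}(M-2\E F)+O\Bigl(M\sqrt D+\E\sum_uk_u^{9/5}\Bigr).
\]
Skeletons with $k_u\le\kappa^{9/8}$ contribute $O(MD^{9/10})$ to the last sum, by (S4). If $k>\kappa^{9/8}$, then $\pi\ge1/\kappa>k^{-8/9}$, so a trial on $k$ parts retires its node with conditional probability at most $\exp(-k^{1/90})$. The parts of a retired node do not change during Step 2, and $k^{9/5}\exp(-k^{1/90})$ is bounded. So the larger skeletons contribute $O(1)$ per trial in expectation, and $O(M)$ in all. When we add the three steps, the terms in $\E F$ cancel.
\end{proof}

The guarantee in \cite{ZCK} is for a fixed budget of queries, with $M$, $D$ and $\delta$ given. The constant $1/5$ can be attained in that form too; the proof is at the end of Appendix~\ref{app:sweep}.

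\begin{proposition}[Fixed Budget]\label{prop:whp}
Given $M$, $D$ and $0<\delta<1$, one can find all features with probability at least $1-\delta$ while never using more than
$N+MD/5+O\bigl(MD^{4/5}+D\sqrt{MD\log(2/\delta)}\bigr)$ queries.
\end{proposition}

\subsection{A lower bound for adaptive algorithms}

\begin{proposition}[Adaptive, Lower Bound]\label{prop:lower}
Let $D\ge4$ and $N\ge M\ge C_0D$, where $C_0$ is a sufficiently large constant, and put $\Lambda=N+MD/5$. There are a number $\eta=O(1/D+\sqrt{D/M})$ and a distribution on $D$-ary leafy feature trees with $N$ examples and exactly $M$ features such that the following hold against a specifist, even for algorithms that know the distribution.
\begin{enumerate}
\item[(a)] An algorithm that finds all features with probability at least $1-\delta$ makes at least $(1-\delta-\eta)\Lambda$ queries in expectation.
\item[(b)] For $\varepsilon>0$, an algorithm that never makes more than $(1-\varepsilon)\Lambda$ queries finds all features with probability at most $\eta/\varepsilon$.
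\end{enumerate}
\end{proposition}

We plant features of sizes one, two and three in a fixed tree. A short run leaves many places where one more feature could have been planted unnoticed, and a counting argument shows that successful runs rarely do so.

\begin{proof}
\emph{The distribution.} Put $K=\lceil\sqrt{MD}\rceil$, $K_1=D-1$ and $K_2=K_3=K$. Write
\[
M+1-K_1-2K=h(D+2)+r,\qquad0\le r<D+2.
\]
Fix disjoint blocks $B_1,\dots,B_h$ of $D$ examples each. The \emph{base features} are the blocks, the $hD$ singletons inside them, the unions $B_1\cup\dots\cup B_i$ for $2\le i\le h$, and $r$ further sets, each obtained from the largest one so far by adding a new example. There are $M-K_1-2K$ base features. The $N-hD-r>N-M+K_1$ examples outside them are \emph{spare}.

A \emph{candidate} is a singleton of a spare example, or a subset of size two or three of a block. Let $\Omega$ be the set of families $H$ of pairwise disjoint candidates having $K_i$ members of size $i$, for $i=1,2,3$. For large $C_0$ we have $h\lfloor D/3\rfloor\ge2K$, so $\Omega$ is nonempty. Each $H\in\Omega$, together with the base features, is a $D$-ary leafy feature tree with $M$ features. We choose $H$ uniformly, and the name of a feature depends only on its set of examples.

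Fix the random choices of the algorithm, and let $\tau$ be its number of queries on $H$. Call a candidate \emph{free} if it is disjoint from all members of $H$. A query \emph{exposes} a candidate $c$ if $c$ distinguishes it and, in case $|c|\ge2$, its three entries are distinct. A free candidate is \emph{invisible} if no query of the run exposes it. Let $I_i$ be the number of invisible candidates of size $i$, and let $I=I_1+I_2+I_3$.

\emph{Short runs leave many invisible candidates.} There are at least $N-M$ free singletons. A query exposes at most one, and does so only if it has a repeated entry. So at least $N-M-I_1$ queries have a repeated entry.

Let $\mathcal T$ be the family of three-element sets that were queried. Let $P\ge h\binom D2-5KD$ be the number of free pairs. Each free pair that is not invisible lies in a member of $\mathcal T$. Let it divide one unit of weight equally among the members that contain it. A member receives at most $3$. It receives more than $5/2$ only if its three pairs are all free and lie in no other member, and then it is itself an invisible candidate. Hence
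\[
P-I_2\le\tfrac52|\mathcal T|+\tfrac12I_3.
\]
Since $h(D+2)\ge M-4K$ and $D(D-1)\ge(D+2)(D-3)$, we have $\frac25P\ge MD/5-M-3KD$. Adding the two kinds of queries gives
\begin{equation}\label{eq:short}
\tau\ge\Lambda-2M-3KD-I.
\end{equation}

\emph{Successful runs leave few invisible candidates.} Let $G\subseteq\Omega$ be the set of families on which the algorithm stops having found all features. Define $\Omega_i$ like $\Omega$, but with $K_i+1$ members of size $i$. If there are $A_i$ candidates of size $i$, double counting gives $(K_i+1)|\Omega_i|\le A_i|\Omega|$.

Take $H\in G$ and an invisible candidate $c$ of size $i$. Adding $c$ as a feature changes no answer in the run. Indeed, if $c$ distinguishes a query that does not expose it, then that query is $(x,x,y)$ up to order, with $x$ in a block. The specifist answers $\{x\}$ with or without $c$. Therefore, if we feed the algorithm the specifist's answers for $H\cup\{c\}$, the candidates returned are exactly the members of $H$. It does not matter here that $H\cup\{c\}$ lies outside $\Omega$. Thus $H\cup\{c\}$ determines $H$, and $(H,c)\mapsto H\cup\{c\}$ is an injection into $\Omega_i$. It follows that $\E[I_i\mathbf 1_G]\le A_i/(K_i+1)$. Since $A_1\le N$ and $A_2+A_3\le MD^2$, we get $\E[I\mathbf 1_G]\le N/D+KD$.

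Together with \eqref{eq:short}, this gives
\[
\E\bigl[\max(\Lambda-\tau,0)\,\mathbf 1_G\bigr]\le N/D+2M+4KD=:\eta\Lambda.
\]
The inequality persists when we average over the random choices of the algorithm. Part (a) follows from $\E\tau\ge\E[\tau\mathbf 1_G]\ge\Lambda\Pr[G]-\eta\Lambda$, and part (b) from Markov's inequality.
\end{proof}

In particular, Star Growing is optimal up to a constant factor for all $2\le D\le M\le N$, even among algorithms that may fail with probability $1/3$. For large $D$, apply part (a) with $\lfloor\gamma D\rfloor$ in place of $D$, for a small constant $\gamma$. For bounded $D$ we need only a bound of $\Omega(N)$. If $M\ge N/2$, it holds because a query returns at most one feature. Otherwise, take nested features of sizes $1,\dots,M-1$ and one uniformly random singleton outside them. Each query tests at most one of the more than $N/2$ possible positions of that singleton.

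\section{Discussion}\label{sec:disc}

Discovering a wide hierarchy costs, in the worst case, one query per example and $D/5$ queries per feature. The upper bounds hold for every crowd and the lower bound holds for specifists, so specifists are asymptotically the hardest crowd for adaptive algorithms. By contrast, the strongest non-adaptive lower bound of \cite{ZCK} is for generalists.

For deterministic algorithms our results place the coefficient of $MD$ between $1/5$ and $1/4$, and we do not determine it. We also do not determine the leading constant when $D$ or $M/D$ is bounded, or when $N<M$. The error terms of Split and Sweep have not been optimized, and Star Growing is the natural choice for moderate $D$. Like the analysis in \cite{ZCK}, ours assumes that answers and labels are correct. The optimal cost when workers sometimes overlook a feature is a question for future work.

\begin{thebibliography}{99}

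\bibitem{BS}
J.-C. Bermond and J. Sch\"onheim.
\newblock $G$-decomposition of $K_n$, where $G$ has four vertices or less.
\newblock {\em Discrete Mathematics}, 19:113--120, 1977.

\bibitem{BMS}
H. Black, A. Mazumdar, and B. Saha.
\newblock Learning partitions with optimal query and round complexities.
\newblock arXiv:2505.05009, 2025.

\bibitem{BN}
Z. L. Bl\'azsik and Z. L. Nagy.
\newblock Spreading linear triple systems and expander triple systems.
\newblock arXiv:1906.03149, 2019.

\bibitem{BFPO}
G. S. Brodal, R. Fagerberg, C. N. S. Pedersen, and A. \"Ostlin.
\newblock The complexity of constructing evolutionary trees using experiments.
\newblock In {\em Proceedings of ICALP}, LNCS 2076, 2001.

\bibitem{Doyen}
J. Doyen.
\newblock Sur la structure de certains syst\`emes triples de Steiner.
\newblock {\em Mathematische Zeitschrift}, 111:289--300, 1969.

\bibitem{EK}
E. Emamjomeh-Zadeh and D. Kempe.
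\newblock Adaptive hierarchical clustering using ordinal queries.
\newblock In {\em Proceedings of SODA}, 2018. arXiv:1708.00149.

\bibitem{KLW}
S. K. Kannan, E. L. Lawler, and T. J. Warnow.
\newblock Determining the evolutionary tree using experiments.
\newblock {\em Journal of Algorithms}, 21:26--50, 1996.

\bibitem{MS}
A. Mazumdar and B. Saha.
\newblock Clustering via crowdsourcing.
\newblock arXiv:1604.01839, 2016.

\bibitem{PH}
G. Patterson and J. Hays.
\newblock SUN attribute database: Discovering, annotating, and recognizing scene attributes.
\newblock In {\em Proceedings of CVPR}, 2012.

\bibitem{TLBSK}
O. Tamuz, C. Liu, S. Belongie, O. Shamir, and A. T. Kalai.
\newblock Adaptively learning the crowd kernel.
\newblock In {\em Proceedings of ICML}, 2011.

\bibitem{ZCK}
J. Y. Zou, K. Chaudhuri, and A. T. Kalai.
\newblock Crowdsourcing feature discovery via adaptively chosen comparisons.
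\newblock arXiv:1504.00064, 2015.

\end{thebibliography}

\appendix

\section{Analysis of the leaf phase}\label{app:leaf}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
If $Q(x,x,y)=\NONE$, then every feature containing $x$ contains $y$. The procedure has two steps. In both, every returned feature is new and is recorded, so at most $M$ queries return a feature. We bound the number of \NONE{} answers.

\emph{Step 1: refining the cells.} Fix a linear order on $X$, and let $x^+$ be the successor of $x$ in its current cell, read cyclically. Initially no example is marked. While some cell of size at least two has an unmarked member, take its first unmarked member $x$ and ask $Q(x,x,x^+)$. Mark $x$ if the answer is \NONE. Unmark an example whenever its successor changes.

We claim that the marked examples always form an initial segment of each cell, and that a discovery removes at most one mark. Suppose the cell is $x_1<\dots<x_r$ and the query at $x_i$ returns $f$. Then $f$ is new, because it splits this cell. It splits no other cell, since it lies inside the known node that owns this cell and either contains or avoids each other part of that node. The marks on $x_1,\dots,x_{i-1}$ imply that $f\cap\{x_1,\dots,x_i\}=\{x_j,\dots,x_i\}$ for some $j$. So only $x_{j-1}$, if it exists, loses its mark, and the claim follows.

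There are thus at most $N+M$ answers \NONE{} in this step. At its end, the answers around each cell show that no feature splits it. So cells do not change again, and each nonempty cell is the set of all leaf children of one node.

\emph{Step 2: finding the parents.} Process the nonempty cells in turn. For a cell $C$, fix $x\in C$. Let $p(x)$ be its true parent, and let $u(x)$ be the smallest known node containing it at the start of the turn. List the parts of $u(x)$ other than $C$. For each listed $g$, if $g$ still lies inside the smallest known node containing $x$, ask $Q(x,x,y)$ for some $y\in g$. A returned feature is new, because every known node containing $x$ contains $y$.

Every node between $p(x)$ and $u(x)$ is the union of $C$ and some listed features. Let $u'$ be the smallest known node containing $x$ after the turn. Each listed $g\subseteq u'$ was queried and gave \NONE, so it lies in $p(x)$. Hence $u'=p(x)$.

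Charge each \NONE{} to its feature $g$. Suppose $g$ is charged for $x$ and later for $x'$. Then $p(x)$ and $p(x')$ are distinct and both strictly contain $g$, so they are nested. If $p(x)\subsetneq p(x')$, then $g$ is not a part of $u(x')$, since $p(x)$ is known by then. If $p(x')\subsetneq p(x)$, then $x'$ lay in a feature $g'$ listed for $x$, and $g\subsetneq p(x')\subseteq g'$ shows that $g$ was not a part of $u(x)$. Both cases are impossible, so this step has at most $M$ answers \NONE. The total is at most $N+3M$ queries.
\end{proof}

\section{Analysis of Split and Sweep}\label{app:sweep}

\subsection{Random triples}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Classify the $k^3-k$ ordered triples of parts that are not all equal by their lowest common ancestor $v$. Let the children of $v$ contain $n_1,\dots,n_d$ parts, where $d\le\Delta$. The number of triples at $v$ with exactly two entries in one child is $3\sum_{i\ne l}n_i^2n_l$. The number with entries in three different children is
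\[
\sum_{i,j,l\text{ distinct}}n_in_jn_l\le\sum_{i,j,l\text{ distinct}}\frac{n_i^2+n_j^2}{2}\,n_l=(d-2)\sum_{i\ne l}n_i^2n_l.
\]
So triples of the second kind make up at most a fraction $(\Delta-2)/(\Delta+1)$ of the total. They are exactly the triples of distinct parts that return \NONE. The probability of \NONE{} is therefore at most
\[
\frac{\Delta-2}{\Delta+1}\cdot\frac{k^3-k}{k(k-1)(k-2)}
=\Bigl(1-\frac3{\Delta+1}\Bigr)\Bigl(1+\frac3{k-2}\Bigr)\le1-\frac5{2(\Delta+1)}.\qedhere
\]
\end{proof}

\subsection{Testing for a star}

Given a family of three-element sets, call a set \emph{closed} if it meets no member of the family in exactly two points.

\begin{lemma}\label{lem:design}
For every $k\ge2$ there is a family of at most $k^2/5+O(k\log k)$ triples on $k$ points such that the only closed set with at least two points is the whole set.
\end{lemma}

\begin{proof}
We construct the family recursively and write $s(k)$ for its size. For $k<22$ take all triples. Otherwise let $p=\lfloor k/11\rfloor\ge2$, and start with the points $\mathbb Z_{11}\times\mathbb Z_p$. Call $\{g\}\times\mathbb Z_p$ a row and $\mathbb Z_{11}\times\{j\}$ a column. For all $g\in\mathbb Z_{11}$ and $i,j\in\mathbb Z_p$ take
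\[
A(g,i,j)=\{(g,i),(g+1,j),(g+3,i+j)\},\qquad
B(g,i,j)=\{(g,i),(g+1,j),(g+5,i+j+1)\}.
\]
On each row place the family for $p$ points. For each row also add one triple with two points in that row and one outside it.

Let $U$ be closed, with $|U|\ge2$. If $U$ has two points in a row, it contains that row and a point outside it. So in any case $U$ has two points in different rows. The row differences in $A$ are $\pm1,\pm2,\pm3$, and those in $B$ are $\pm1,\pm4,\pm5$. In either kind of triple, any two of the three second coordinates can be prescribed. Hence the two points lie in some $A(g,i,j)$ or $B(g,i,j)$, and so $U$ contains $(g,i)$ and $(g+1,j)$.

It follows that $U$ contains $(g+3,i+j)$ and $(g+5,i+j+1)$. Both lie in $A(g+2,1,i+j)$, so $(g+2,1)\in U$. Thus, whenever $U$ meets rows $g$ and $g+1$, it contains $(g+2,1)$. By iteration it contains column $1$. If it also contains column $j$, the triples $A(g,1,j)$ show that it contains column $j+1$. So $U$ contains all $11p$ points.

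Add the remaining points, at most ten, one at a time. For a new point $x$, cover the old points by at most $k/2$ pairs $\{a,b\}$ and add the triples $\{x,a,b\}$. A closed set with at least two points then contains two old points, hence all of them, and hence $x$. Altogether
\[
s(k)\le22p^2+11s(p)+11+5k.
\]
Since $22p^2+11p^2/5=(11p)^2/5$, induction gives $s(k)\le k^2/5+Ck\ln k$ for any constant $C\ge6/\ln11$ that covers the base cases.
\end{proof}

The \emph{star test} on a set of parts queries the triples of this family until a feature is returned. If none is returned, the test \emph{passes}. In that case the members of the set lying in any given feature form a closed set, so the set is a star.

\subsection{Sweeping a plane}

Consider a skeleton with root $w$. An \emph{anchor} is a part $o$ that is a child of $w$ in the skeleton, so that no hidden feature of the skeleton contains it. Given an anchor, call the other $n$ parts \emph{points} and the other children of $w$ \emph{classes}. Let $n_c$ be the number of points in class $c$. Points and classes always refer to the skeleton as it is at the start. As features are recorded, the \emph{current parts} of $w$ grow, but each of them other than $o$ stays inside one class.

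\begin{algorithm}[ht]
\caption{Plane Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE A known node $w$, an anchor $o$, and the $n$ other parts of $w$.
\ENSURE All hidden features of the skeleton of $w$.
\STATE If $n\le2$, run Star Growing and stop.
\STATE Choose a prime $q\in[n^{3/4},2n^{3/4}]$ and put $m=\lceil n/q\rceil$. Place the points in $\mathbb F_q^2$ by a uniformly random injection into $\Pi=\{(x,x^2+b):x\in\mathbb F_q,\ 0\le b<m\}$. Declare all points active.
\FOR{$t=1,\dots,q+1$}
\STATE Choose uniformly one of the directions of $\mathbb F_q^2$ that has not been used.
\FOR{each line $\ell$ in that direction}
\STATE Let $R_\ell$ be the set of current parts of $w$ that contain an active point on $\ell$. If $|R_\ell|\ge2$, run the star test on $R_\ell\cup\{o\}$. If it returns a feature, record the feature and repeat this step.
\ENDFOR
\STATE In each current part of $w$ other than $o$, deactivate all active points but one.
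\ENDFOR
\STATE Run Star Growing on the skeleton of each feature recorded above.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
On a skeleton with $e$ edges, Plane Sweep finds all hidden features. It always uses $O(n^2)$ queries, and in expectation it uses at most
\[
\frac{\Delta e}{5}+O\Bigl(n^{7/4}\log(n+1)+n^{1/4}\sum_cn_c^3\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $n\ge3$, the other case being trivial. The prime $q$ exists by Bertrand's postulate. Since $m\le q$, the set $\Pi$ is a union of $m$ disjoint parabolas. It has $mq\ge n$ elements, of which at most $2m=O(n^{1/4})$ lie on any line. In particular, three given points are placed on a common line with probability at most $(2m-2)/(mq-2)\le2/q$.

Write $L=q+1$ for the number of rounds and $d\le\min(\Delta,n)$ for the number of classes. At the start of every round, each current part other than $o$ contains exactly one active point.

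\emph{Correctness.} We use the following observation.
\begin{quote}
$(*)$ If two points of one class are active at the start of a round and lie on a line $\ell$ in the direction of that round, then they end the round in the same current part.
\end{quote}
Otherwise they lie in different members of the final $R_\ell$, and the last test on $\ell$ passed. Their class is then a feature that contains two members of the star $R_\ell\cup\{o\}$ but not $o$, a contradiction.

By $(*)$, between rounds any two active points of one class span an unused direction. After the last round, each class therefore has exactly one active point and is a current part. Every feature of the skeleton that is still hidden lies in the skeleton of a newly recorded feature, and the last step finds it.

\emph{Counting queries.} Let $a_t$ be the number of active points at the start of round $t$. Let $a_{t,\ell}$ and $a_{t,c}$ count those on line $\ell$ and those in class $c$. For a direction $\theta$, let $W_t(\theta)$ be the sum of $a_{t,\ell}^2$ over the $q$ lines in that direction. Let $W_t$ be its value at the direction chosen in round $t$.

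At most $n$ tests return a feature, and they cost $O(nm^2)=O(n^{3/2})$ in total. Each line has at most one passing test, of cost at most $a_{t,\ell}^2/5+O(a_{t,\ell}\log n)$. In the last step, the skeletons inside class $c$ have sizes $k_i$ with $\sum_i(k_i-1)=n_c-1$, so they cost at most $n_c^2$ by Proposition~\ref{prop:det}. The total is at most
\begin{equation}\label{eq:cost}
\frac15\sum_{t=1}^LW_t+O(n^{7/4}\log n)+\sum_cn_c^2.
\end{equation}
Two distinct points lie on exactly one line, so $\sum_tW_t\le n^2+qn$. This proves the bound $O(n^2)$.

\emph{One round.} Write $\E_t$ for expectation conditional on everything before round $t$, including the placement. Let $r_t=L+1-t$ be the number of unused directions at that time. Every direction satisfies $W_t(\theta)\ge a_t^2/q\ge a_t^2/L$ by Cauchy--Schwarz, and $\sum_\theta W_t(\theta)=a_t^2+qa_t$. So the nonnegative numbers $W_t(\theta)-a_t^2/L$ sum to at most $qn$. Averaging over the unused directions gives
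\begin{equation}\label{eq:round}
\E_tW_t\le\frac{a_t^2}{L}+\frac{qn}{r_t}.
\end{equation}
Let $P_t$ be the number of ordered pairs of distinct points that are active at the start of round $t$, lie in one class, and span the direction of that round. Since every active pair within a class spans an unused direction, $r_t\E_tP_t=\sum_ca_{t,c}(a_{t,c}-1)$. Hence
\begin{equation}\label{eq:cs}
a_t^2\le d\sum_ca_{t,c}^2=d\,(a_t+r_t\E_tP_t).
\end{equation}

\emph{Charging to edges.} Let $J_t$ be the number of current parts at the start of round $t$ that are absorbed into a larger part during that round. Clearly $a_t-a_{t+1}\le J_t$. As $a_{L+1}=d$, this gives
\begin{equation}\label{eq:active}
\sum_{t=1}^La_t\le Ld+\sum_{t=1}^LtJ_t.
\end{equation}
Let $Y_t$ be the number of three-element sets of points, active or not, that lie in one class and on one line in the direction of round $t$. Group the active points by class and by line in that direction. A group of size $j\ge2$ contributes $j(j-1)$ to $P_t$ and $\binom j3$ to $Y_t$. By $(*)$, it contributes $j$ to $J_t$. Since $j(j-1)\le j+3\binom j3$, we have
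\begin{equation}\label{eq:pairs}
P_t\le J_t+3Y_t.
\end{equation}
The sum $Y=\sum_tY_t$ counts all collinear triples within classes and depends only on the placement. So $\E Y\le(2/q)\sum_c\binom{n_c}3$.

A part is absorbed at most once, and a class is never absorbed. Thus the classes and the parts counted by the $J_t$ are distinct non-root nodes of the skeleton, and
\begin{equation}\label{eq:edges}
d+\sum_tJ_t\le e\le2n.
\end{equation}
Combining \eqref{eq:cs}--\eqref{eq:edges}, and using $t+r_t=L+1$ and $r_t\le L$, we obtain
\begin{align*}
\E\sum_t\frac{a_t^2}{L}
&\le d\,\E\Bigl[d+\sum_t\frac{t+r_t}{L}J_t+3Y\Bigr]\\
&\le de+\frac{2nd}{L}+\frac dq\sum_cn_c^3
\;\le\;\Delta e+2n^{5/4}+n^{1/4}\sum_cn_c^3.
\end{align*}
Finally, $\sum_tqn/r_t=O(n^{7/4}\log n)$. Substituting into \eqref{eq:round} and \eqref{eq:cost} proves the lemma.
\end{proof}

\subsection{Finishing a skeleton}

Lemma~\ref{lem:sweep} requires an anchor and is efficient when the classes are small. Finding the ancestors of a random set of parts supplies both.

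\begin{lemma}\label{lem:chain}
In a skeleton with $k$ parts, all hidden features containing a given part $a$ can be found with at most $2k$ queries.
\end{lemma}

\begin{proof}
We work with the original $k$ parts throughout. Let $a=v_0\subsetneq v_1\subsetneq\dots\subsetneq v_s$ be the path to the root of the skeleton. Call the nonempty sets $v_i\setminus v_{i-1}$ layers. Keep a list, initially of all parts other than $a$. While two listed parts $x,y$ are not separated by any $v_i$ that this procedure has found, query $(a,x,y)$.

If the answer is a feature containing $a$, it is a new $v_i$. Otherwise $x$ and $y$ are in the same layer. Indeed, if some $v_i$ contained just one of them, it would distinguish the query, and it would overlap any feature containing $x$ and $y$ but not $a$ without being nested with it. In this case remove $y$ from the list. Each of the two outcomes occurs at most $k$ times.

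Every layer keeps a listed part. For $0<i<s$, the only node of the path that separates layers $i$ and $i+1$ is $v_i$. So the procedure cannot stop before it finds $v_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Put $\rho=k^{-1/4}$. We apply Lemma~\ref{lem:chain} to each $a\in Z$, always with the original parts. Returned features that contain no member of $Z$ are not recorded and continue to count as hidden. This costs at most $2k|Z|$ queries, which is always $O(k^2)$ and is $O(k^{7/4})$ in expectation.

The root $w$ of each resulting skeleton contains some $a\in Z$. The child of $w$ containing $a$ is either $a$ or a recorded feature. So the part of $w$ containing $a$ is an anchor, and Plane Sweep applies. The resulting skeletons have $e$ edges in total, and their numbers of points $n$ sum to $k-1$. Lemma~\ref{lem:sweep} now gives correctness and the bound $O(k^2)$.

There are at most $e\le2k$ classes in all. A class with $n_c\ge2$ is a maximal hidden feature of the original skeleton among those containing no member of $Z$. Such classes are disjoint, and their points are original parts. For an original part $x$, let $\sigma(x)$ be the number of points in the class of this kind that contains $x$, or $0$ if there is none. If $\sigma(x)\ge j\ge1$, then the smallest hidden feature of the original skeleton that contains $x$ and has at least $j$ parts avoids $Z$. Hence $\Pr[\sigma(x)\ge j]\le(1-\rho)^j$ and $\E\sigma(x)^2\le2/\rho^2$. Summing over the classes of all resulting skeletons,
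\[
\E\sum_cn_c^3\le2k+\sum_x\E\sigma(x)^2=O(k^{3/2}).
\]
By Lemma~\ref{lem:sweep}, the expected cost is at most $\Delta e/5+O(k^{7/4}\log k)$. If $k\ge\sqrt D$, then $2\Delta/5=O(k\sqrt D)$ and the stated bound follows. If $k<\sqrt D$, it follows from the bound $O(k^2)$.
\end{proof}

\subsection{Fixed budgets}

\begin{proof}[Proof of Proposition~\ref{prop:whp}]
Let $\lambda=\ln(2/\delta)$. If $\lambda\ge M/D$, Proposition~\ref{prop:det} already meets the bound, so assume $\lambda<M/D$. Replace Step 2 of Split and Sweep by the following rule: while some known node has at least $\kappa$ parts, query a uniformly random triple of its distinct parts and record any feature returned. Let $F\le M$ be the number of features found in this way.

By Lemma~\ref{lem:split}, the waiting times between discoveries can be coupled to be at most independent geometric variables $G_1,G_2,\dots$ of mean $1/\pi=O(D)$. The maximal form of Bernstein's inequality gives, with probability at least $1-\delta/2$,
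\[
\max_{j\le M}\sum_{i\le j}(G_i-1/\pi)\le O\bigl(D(\sqrt{M\lambda}+\lambda)\bigr).
\]
On this event, Step 2 costs at most $2\Delta F/5+O(M+D\sqrt{M\lambda})$.

Now condition on the outcome of Step 2. Every skeleton has $k_u<\kappa$ parts and costs $O(k_u^2)$ to finish. By \eqref{eq:budget}, (S4) and Lemma~\ref{lem:finish}, the successive conditional expectations of these costs sum to at most $\Delta(M-2F)/5+O(MD^{4/5})$. Since $\sum_uk_u^4=O(MD^3)$, the Azuma--Hoeffding inequality shows that, with probability at least $1-\delta/2$, the cost of Step 3 exceeds this by at most $O(\sqrt{MD^3\lambda})$.

Adding the three steps gives the stated number of queries with probability at least $1-\delta$. We stop the algorithm if it is about to exceed that number.
\end{proof}

\end{document}
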